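# An axiomatic classification of equilibrium concepts for games with payoff uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** In finite games with bounded payoff uncertainty and no private information, the robust-optimization equilibria of Aghassi and Bertsimas always exist and include all *ex post* equilibria. We ask which other solution concepts have these two properties. For any fixed number $N\ge2$ of players and any set of scenarios, we find all such concepts that also survive the removal of unused mixed strategies and respond to sure bonuses. They correspond one-to-one to $N$-tuples of maximal monotone operators that assign beliefs to uncertain payoffs. We assume no preference order, continuity or pessimism, and some of the concepts produce choice cycles. Within this class, invariance under doubling of payoffs forces distributionally robust optimization. With infinitely many scenarios, dependence on the uncertainty set alone forces the robust-optimization equilibrium. With finitely many scenarios, at least three, two conditions on informed players leave only Bayesian and entropy-penalized beliefs.

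**Key words.** Game theory – Robust optimization – *Ex post* equilibria – Monotone operators – Axiomatic characterization

## 1. Introduction

### 1.1. Solution concepts under complete information

A solution concept can be studied through the way its predictions change from one game to another. Peleg and Tijs [16] characterized Nash equilibrium in this way, using consistency under the removal of players. Norde, Potters, Reijnierse and Vermeulen [15] showed that no proper refinement of Nash equilibrium is both consistent and always nonempty, provided that the number of players may vary. For a fixed number of players, Brandl and Brandt [3] obtained a characterization from axioms on cloned actions and mixtures of games. Sandomirskiy, Sung, Tamuz and Wincelberg [19] recently classified concepts that allow unrelated games to be played separately. In all of this work the payoff matrix is known.

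### 1.2. Solution concepts under payoff uncertainty

When the payoff matrix is uncertain, it is customary to choose a decision criterion first and then define equilibrium. Harsanyi [7] chose expected payoff. Kajii and Ui [10] and Loizou [11] used sets of distributions, and Hyafil and Boutilier [8] used minimax regret.

Aghassi and Bertsimas [1] chose the worst-case expected payoff over an uncertainty set. They supported this choice with two results for games without private information. The resulting equilibria always exist [1, Theorem 2], and they include the *ex post* equilibria [1, Lemma 1]. Neither property mentions the worst case. We therefore turn these conclusions into hypotheses and ask what the solution concepts with these properties look like.

### 1.3. Contributions and structure of the paper

We add two axioms, called restriction and responsiveness. After reviewing monotone operators in Section 2 and stating the axioms in Section 3, we prove the following for every fixed $N\ge2$.

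1. In Sections 4 and 5, we classify the concepts that satisfy the four axioms. Each player has a unique maximal monotone rule that assigns beliefs to uncertain payoffs. The solutions are exactly the profiles in which every player best responds to a belief assigned to his own payoff. No proper refinement of such a concept satisfies both existence and restriction.

2. In Section 6, we locate the familiar models in this class. The concepts without choice cycles are those that maximize a penalized worst-case payoff. The concepts invariant under doubling of payoffs are the distributionally robust ones. When there are infinitely many scenarios, the only concept that depends on the uncertainty set alone is that of [1].

3. In Section 7, we treat private information over a finite set of at least three scenarios. Suppose that an informed player disregards scenarios he has ruled out, and takes the larger payoff when he knows the scenario. Then his beliefs are exponential tilts of a fixed prior. As the tilts grow, every limit of solutions is a robust-optimization equilibrium.

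### 1.4. Notation

Fix $N\ge2$ and a nonempty set $\Omega$ of scenarios. Let $B$ be the space of bounded real functions on $\Omega$ with the supremum norm. Its elements are called *acts*, and real numbers are identified with constant acts.

A *belief* is a positive linear functional $\mu$ on $B$ with $\langle\mu,1\rangle=1$. The set $\Delta$ of beliefs is convex, and it is compact in the weak* topology. The pairing $\langle\mu,p\rangle$ is jointly continuous on $\Delta\times B$. For finite $\Omega$, the set $\Delta$ is the probability simplex.

A *game* $P$ gives each player $i$ a finite number $a_i\ge1$ of actions and assigns a payoff matrix $P(\omega)$ to each scenario. The uncertainty set $P(\Omega)$ is required to be bounded. We write $S_{a_i}$ for the mixed strategies of player $i$, $S=\prod_iS_{a_i}$, and $e_k$ for the $k$th unit vector. The act $\pi_i(P;x)$ lists player $i$'s expected payoff under the profile $x$ in each scenario. We extend it multilinearly to all $x\in\prod_i\mathbb R^{a_i}$.

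## 2. Review of monotone operators

The facts in this section are standard and go back to Minty [14]. We prove them in the form that we need.

**Definition 1.** A map $T$ from $B$ to the nonempty subsets of $\Delta$ is *antitone* if
$$\langle\mu-\mu',p-q\rangle\le0\qquad\text{for all }\mu\in T(p),\ \mu'\in T(q).$$
A *belief rule* is an antitone map that is not properly contained in another one.

Thus $-T$ is a monotone operator. Informally, beliefs shift away from the scenarios in which payoffs rise.

**Lemma 1.** *Let $T$ be antitone.*

(a) *Exactly one belief rule contains $T$. In particular, two belief rules whose values meet at every act are equal.*

(b) *$T$ is a belief rule if and only if it has convex values and a closed graph.*

(c) *If $T$ is a belief rule, then $T(p+s)=T(p)$ for all $s\in\mathbb R$.*

*Proof.* Define
$$\overline T(p)=\{\mu\in\Delta:\ \langle\mu-\mu',p-q\rangle\le0\ \text{ for all }q\in B,\ \mu'\in T(q)\}.$$
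Every antitone extension of $T$ is contained in $\overline T$. Let $\mu\in\overline T(p)$ and $\mu'\in\overline T(q)$, and pick $\eta\in T((p+q)/2)$. Then
$$\langle\mu,p-q\rangle\le\langle\eta,p-q\rangle\le\langle\mu',p-q\rangle .$$
So $\overline T$ is antitone, which proves (a). The formula for $\overline T$ gives (c) and the "only if" part of (b).

Now let $T$ have convex values and a closed graph, and suppose that $\mu\in\overline T(p)\setminus T(p)$. By separation, there is $d\in B$ with $\langle\mu,d\rangle<\langle\eta,d\rangle$ for all $\eta\in T(p)$. For $t>0$, any $\eta_t\in T(p+td)$ satisfies $\langle\eta_t,d\rangle\le\langle\mu,d\rangle$. A cluster point of $\eta_t$ as $t\downarrow0$ lies in $T(p)$, a contradiction. □

**Lemma 2.** *Let $T$ be a belief rule, let $Q$ be the convex hull of finitely many acts, and let $p\in Q$. Suppose that for every $r\in Q$, some $\eta\in T(r)$ satisfies $\langle\eta,p-r\rangle\ge0$. Then some $\mu\in T(p)$ satisfies $\langle\mu,p-q\rangle\ge0$ for all $q\in Q$.*

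*Proof.* Fix $q\in Q$, apply the hypothesis to $r=p+t(q-p)$, and take a cluster point as $t\downarrow0$. This gives $\max_{\mu\in T(p)}\langle\mu,p-q\rangle\ge0$. Both $Q$ and $T(p)$ are compact and convex, so the minimax theorem supplies one $\mu$ for all $q$. □

## 3. An axiomatic approach to payoff uncertainty in games

### 3.1. Precedents

For a single decision maker, Milnor [13] characterized the worst-case criterion. Gilboa and Schmeidler [6] characterized its version with a set of priors. Maccheroni, Marinacci and Rustichini [12] treated the penalized version, and Strzalecki [20] the entropy penalty. These authors assume a complete and transitive preference, continuity, and a preference for hedging.

The closest result for games is due to Azrieli and Teper [2]. They assume that each player maximizes a continuous monotone functional, and they show that equilibria always exist exactly when the functionals are quasiconcave. The idea that existence forces hedging is theirs. De Marco [5] gives sufficient conditions for existence with preferences that have no functional representation. The link between monotone maps and nontransitive preferences is known in consumer theory; see John [9].

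We start from an arbitrary solution concept, which need not be defined by preferences or by best responses. On the other hand, our fourth axiom treats sure payments as transferable utility, so not every functional allowed in [2] belongs to our class.

### 3.2. Formalization of the axioms

A *solution concept* $F$ assigns a set $F(P)\subseteq S$ to every game $P$. A profile is an *ex post equilibrium* if it is a Nash equilibrium of $P(\omega)$ for every $\omega$.

**Axiom 1 (Existence).** $F(P)\neq\emptyset$.

**Axiom 2 (Ex post inclusion).** $F(P)$ contains every *ex post* equilibrium of $P$.

Two strategies of a player are *equivalent* if exchanging them never changes any player's payoff in any scenario. For each $i$, let $M_i$ be a matrix whose columns are mixed strategies of player $i$. The *restricted game* $PM$ has these columns as its actions:
$$\pi_k(PM;y)=\pi_k(P;M_1y^1,\dots,M_Ny^N).$$

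**Axiom 3 (Restriction).** If $x\in F(P)$ and $M_iy^i$ is equivalent to $x^i$ for every $i$, then $y\in F(PM)$.

So a solution survives when the players lose options that they were not using. This is independence of irrelevant alternatives [4, 16, 18], applied to mixed strategies.

A *choice problem* $[p,q]_i$ is any game in which player $i$ has two actions, paying him the acts $p$ and $q$, while every other player has one action. The payoffs of the other players are arbitrary.

**Axiom 4 (Responsiveness).** If the first action is a solution of some problem $[p,q]_i$, and $s>t$ are real numbers, then the first action is the unique solution of every problem $[p+s,q+t]_i$.

In words, an acceptable action that receives the larger sure bonus becomes the only acceptable choice, whatever the passive players receive.

The following concepts will turn out to be the only ones that satisfy the axioms.

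**Definition 2.** Let $T=(T_1,\dots,T_N)$ be a tuple of belief rules. A profile $x$ is a *$T$-equilibrium* of $P$ if, for every $i$, there is $\mu_i\in T_i(\pi_i(P;x))$ such that
$$x^i\in\arg\max_{u\in S_{a_i}}\langle\mu_i,\pi_i(P;x^{-i},u)\rangle .$$
We denote the set of $T$-equilibria by $\mathrm{Eq}_T(P)$.

**Lemma 3.** *The first action of $[p,q]_i$ is a $T$-equilibrium if and only if $\langle\mu,q-p\rangle\le0$ for some $\mu\in T_i(p)$. If the inequality is strict for some $\mu\in T_i(p)$, there is no other $T$-equilibrium.*

*Proof.* The first claim is Definition 2. For the second, let $r=p+t(q-p)$ with $0<t\le1$. Every $\eta\in T_i(r)$ satisfies $\langle\eta,q-p\rangle\le\langle\mu,q-p\rangle<0$, so $\langle\eta,p\rangle>\langle\eta,r\rangle$. □

### 3.3. Do the axioms presuppose pessimism?

They do not. Suppose that each player maximizes a nondecreasing functional $I$ with $I(p+s)=I(p)+s$. The resulting equilibrium concept satisfies Axioms 2–4. This includes the optimist's criterion $I(p)=\sup p$, which would satisfy all four axioms if there were only one player. The antitone beliefs in our classification arise from requiring existence when a second player is present.

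### 3.4. Examples of belief rules

*Example 1. Penalized worst case.* Let $c:\Delta\to[0,\infty]$ be convex, lower semicontinuous and somewhere finite. Put
$$I_c(p)=\min_{\mu\in\Delta}\,[\langle\mu,p\rangle+c(\mu)],$$
and let $T^c(p)$ be the set of minimizers. Adding the optimality inequalities at $p$ and $q$ shows that $T^c$ is antitone. By Lemma 1(b), it is a belief rule. For $\mu\in T^c(p)$ and any act $q$,
$$I_c(q)\le I_c(p)+\langle\mu,q-p\rangle .\tag{1}$$

When $T_i=T^c$, the condition in Definition 2 says exactly that $x^i$ maximizes $I_c(\pi_i(P;x^{-i},\cdot))$. One direction is immediate from (1). For the other, if $p$ maximizes $I_c$ on $Q$, then (1) gives $\langle\eta,p-r\rangle\ge0$ for $r\in Q$ and $\eta\in T^c(r)$, and Lemma 2 applies.

The choice $c=0$ gives $I_c(p)=\inf p$, and hence the robust-optimization equilibrium for the uncertainty set $P(\Omega)$. Taking $c=0$ on a closed convex set $C$ and $c=\infty$ elsewhere gives the distributionally robust criterion. A singleton $C$ gives the Bayesian one.

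*Example 2. A rule with a choice cycle.* Let $\Omega=\{1,2,3\}$. Let $J$ be the skew-symmetric matrix with $J_{12}=J_{23}=J_{31}=1$, and put
$$T(p)=\{\mu\in\Delta:\ \langle\eta-\mu,\,p+J\mu\rangle\ge0\ \text{ for all }\eta\in\Delta\}.$$
This variational inequality has a solution by Brouwer's theorem. Skew-symmetry makes $T$ antitone and makes the defining inequalities linear in $\mu$. So $T$ is a belief rule by Lemma 1(b).

The acts $p_k=-Je_k$ are
$$p_1=(0,1,-1),\qquad p_2=(-1,0,1),\qquad p_3=(1,-1,0).$$
We have $e_k\in T(p_k)$ and $\langle e_k,p_{k+1}-p_k\rangle=-1$, with indices modulo 3. By Lemma 3, a player with this rule uniquely chooses $p_1$ over $p_2$, $p_2$ over $p_3$, and $p_3$ over $p_1$. He maximizes no objective function.

## 4. Existence of $T$-equilibria

**Theorem 1.** *For every tuple $T$ of belief rules, $\mathrm{Eq}_T$ satisfies Axioms 1–4.*

*Proof.* For $x\in S$, let
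$$G_i(x)=\Big\{\big(\langle\mu,\pi_i(P;x^{-i},e_k)\rangle\big)_{k=1}^{a_i}:\ \mu\in T_i(\pi_i(P;x))\Big\}.$$
These sets are nonempty and convex, and they lie in a fixed compact box $H_i\subset\mathbb R^{a_i}$. The graph of $G_i$ is closed, because $\Delta$ is compact and $T_i$ has a closed graph. Kakutani's theorem therefore applies on $S\times\prod_iH_i$ to the map
$$(x,g)\mapsto\prod_i\arg\max_{u\in S_{a_i}}g^i\cdot u\ \times\ \prod_iG_i(x).$$
The first component of a fixed point is a $T$-equilibrium. This proves Axiom 1.

Axiom 2 holds because beliefs are positive functionals. In Axiom 3, each player obtains the same act at $y$ as at $x$, and each act that he can reach by deviating from $y$ could be reached by deviating from $x$. So the same beliefs work. Axiom 4 follows from Lemmas 1(c) and 3. □

## 5. Classification of the solution concepts

### 5.1. Games on polytopes

Suppose that each player chooses a point of a polytope, and that the payoffs are acts that depend affinely on each player's point. We regard this as the finite game whose actions are the vertices. Mixed strategies with the same mean are equivalent, so we describe strategies by their means.

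### 5.2. Recovering the beliefs

In this subsection, $F$ satisfies Axioms 1–4. Write $p\succeq_iq$ if the first action is a solution of some problem $[p,q]_i$. This relation need not be complete or transitive.

**Lemma 4.**

(a) *If $x\in F(P)$, then $\pi_i(P;x)\succeq_i\pi_i(P;x^{-i},u)$ for all $u\in S_{a_i}$.*

(b) *If $p\succeq_iq$ and $s>t$, then $q+t\not\succeq_ip+s$.*

(c) *If $\inf(q-p)>0$, then $p\not\succeq_iq$.*

*Proof.* For (a), restrict player $i$ to $x^i$ and $u$, and every other player $k$ to $x^k$.

For (b), suppose that $q+t\succeq_ip+s$. Exchanging the two actions by Axiom 3 makes the second action a solution of a problem $[p+s,q+t]_i$. This contradicts Axiom 4.

For (c), let $\varepsilon=\inf(q-p)$. Axiom 2 gives $q-\varepsilon\succeq_ip$. Apply (b) with $s=\varepsilon$ and $t=0$. □

By (a) and (c), no player can deviate from a solution and gain a fixed positive amount in every scenario. We now define
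$$T_i^F(p)=\{\mu\in\Delta:\ \text{for all }q\in B,\ \ \langle\mu,q\rangle<\langle\mu,p\rangle\ \text{ implies }\ p\succeq_iq\}.\tag{2}$$

**Lemma 5.** *The map $T_i^F$ has nonempty values and is antitone.*

*Proof.* The set $T_i^F(p)$ is the intersection of the closed sets $\{\mu:\langle\mu,q-p\rangle\ge0\}$ over all $q$ with $p\not\succeq_iq$. By compactness, it suffices to treat finitely many such acts $q_1,\dots,q_m$. Put $d_k=q_k-p$ and choose $K>\max_k\|d_k\|$.

Consider the game in which player $i$ chooses $\xi\in[-1,1]^m$ and another player $j$ chooses $z\in[-1,1]^m$. Their payoffs are, respectively,
$$p+\sum_k\xi_k(d_k+Kz_k)\qquad\text{and}\qquad-z\cdot\xi .$$
The remaining players have one action and payoff zero. By Axiom 1, there is a solution $(\xi,z)$.

Suppose that $\xi_k\ne0$. Player $j$ has no sure gain, so $z_k=-\operatorname{sign}\xi_k$. Player $i$ then gains at least $|\xi_k|(K-\|d_k\|)>0$ in every scenario by resetting $\xi_k$ to zero. This is impossible, so $\xi=0$. Lemma 4(a) now gives
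$$p\succeq_ip+\sum_kv_k(d_k+Kz_k)\qquad\text{for all }v\in[-1,1]^m.\tag{3}$$

Let $W$ be the linear span of the acts $d_k+Kz_k$. By (3) and Lemma 4(c), no element of $W$ has a positive infimum. Equivalently, $\sup w\ge0$ for all $w\in W$. By the Hahn–Banach theorem, the zero functional on $W$ extends to a linear functional $\mu$ with $\langle\mu,w\rangle\le\sup w$ on $B$. Such a functional is a belief, and $\langle\mu,d_k\rangle=-Kz_k$.

Taking $v=e_k$ in (3) gives $p\succeq_iq_k-\langle\mu,d_k\rangle$. If $\langle\mu,d_k\rangle$ were negative, Axiom 4 would give $p\succeq_iq_k$, contrary to the choice of $q_k$. Hence $\langle\mu,d_k\rangle\ge0$ for all $k$, and $T_i^F(p)\ne\emptyset$.

Next, suppose that $\mu\in T_i^F(p)$ and $\mu'\in T_i^F(q)$ violate the antitone inequality. Choose numbers $t',t$ with
$$\langle\mu',p-q\rangle<t'<t<\langle\mu,p-q\rangle .$$
By (2), we have $p\succeq_iq+t$ and $q\succeq_ip-t'$. Lemma 4(b), applied to the first relation with the bonuses $-t'>-t$, excludes the second. □

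Let $T_i$ be the belief rule that contains $T_i^F$.

**Lemma 6.** *$F(P)\subseteq\mathrm{Eq}_T(P)$ for every game $P$.*

*Proof.* Let $x\in F(P)$. Put $p=\pi_i(P;x)$ and $Q=\{\pi_i(P;x^{-i},u):u\in S_{a_i}\}$. Take $r\in Q$ and $\eta\in T_i^F(r)$. By Lemma 4(a) and (b), we have $r\not\succeq_ip+\varepsilon$ for every $\varepsilon>0$. So (2) gives $\langle\eta,p-r\rangle\ge0$. Lemma 2 now provides the belief required by Definition 2. □

### 5.3. Nonexistence of refinements

It remains to show that $F$ omits no $T$-equilibrium. As in [15], we obtain a given equilibrium from a larger game in which there is nothing to select. Here we cannot add players, and the beliefs vary with the strategies. The construction below lets each player hold a neighbor in place by a fine. The antitone property then forces every fine to vanish.

**Lemma 7.** *Let $T$ be any tuple of belief rules. If $F$ satisfies Axioms 1 and 3, and $F(P)\subseteq\mathrm{Eq}_T(P)$ for all $P$, then $F=\mathrm{Eq}_T$.*

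*Proof.* Let $x\in\mathrm{Eq}_T(P)$, with beliefs $\mu_i^*\in T_i(p_i)$, where $p_i=\pi_i(P;x)$. Define a linear map $D_i:\mathbb R^{a_i}\to B$ and a vector $\lambda^i\in\mathbb R^{a_i}$ by
$$D_iv=\pi_i(P;x^{-i},v),\qquad\lambda^i\cdot v=-\langle\mu_i^*,D_iv\rangle .$$
The equilibrium condition says that the numbers $\lambda^i\cdot(e_k-x^i)$ are nonnegative. Let $L$ exceed all of them.

We build a game $\widehat P$, with player indices taken modulo $N$. Player $i$ chooses
$$(\xi^i,s_i,z^{i-1})\in[-1,1]^{a_i}\times[0,L]\times[-1,1]^{a_{i-1}}$$
and receives
$$\pi_i(P;x+\xi)-D_iz^i+(\lambda^i+Kz^i)\cdot\xi^i-s_i-z^{i-1}\cdot\xi^{i-1}.\tag{4}$$
Here $K$ exceeds the maximum of $\|\pi_i(P;(x+\xi)^{-i},e_k)\|+|\lambda_k^i|$ over all $i$, $k$ and feasible $\xi$. Since $N\ge2$, the vectors $z^i$ and $\xi^i$ belong to different players. Hence (4) is affine in each player's point.

We claim that all coordinates vanish in every $T$-equilibrium of $\widehat P$. No player has a sure gain at a $T$-equilibrium, so $s_i=0$. The vector $z^i$ enters the payoff of its owner, player $i+1$, only through $-z^i\cdot\xi^i$. Thus $\xi_k^i\neq0$ would imply $z_k^i=-\operatorname{sign}\xi_k^i$. By the choice of $K$, player $i$ would then have a sure gain from resetting $\xi_k^i$ to zero. Hence $\xi=0$.

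Player $i$ therefore receives $p_i-D_iz^i$. Let $\mu_i\in T_i(p_i-D_iz^i)$ be his equilibrium belief. The choice $\xi^i=0$ is interior and optimal under $\mu_i$, so
$$\langle\mu_i-\mu_i^*,D_iv\rangle+Kz^i\cdot v=0\qquad\text{for all }v\in\mathbb R^{a_i}.$$
Take $v=z^i$. Since $T_i$ is antitone,
$$K\,z^i\cdot z^i=\langle\mu_i-\mu_i^*,\,(p_i-D_iz^i)-p_i\rangle\le0 .$$
So $z^i=0$, which proves the claim.

By Axiom 1, $F(\widehat P)$ contains a profile, and by the claim its means are all zero. Restrict each player $i$ to $a_i$ mixed strategies with means
$$\big(e_k-x^i,\ \lambda^i\cdot(e_k-x^i),\ 0\big),\qquad k=1,\dots,a_i.$$
By (4), the restricted game is exactly $P$. The mixture of these points with weights $x^i$ is zero. Axiom 3 gives $x\in F(P)$. □

**Theorem 2 (Classification of Solution Concepts).** *Let $N\ge2$, and let $\Omega$ be any nonempty set. A solution concept $F$ satisfies Axioms 1–4 if and only if $F=\mathrm{Eq}_T$ for a tuple $T$ of belief rules. The tuple is unique and is given by $T_i=T_i^F$.*

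*Proof.* The equivalence follows from Theorem 1 and Lemmas 5–7. If $F=\mathrm{Eq}_T$, then Lemma 3 gives $T_i\subseteq T_i^F$. Equality follows because $T_i^F$ is antitone and $T_i$ is maximal. □

When $\Omega$ is a singleton, Theorem 2 characterizes Nash equilibrium for each fixed $N\ge2$.

## 6. Comparison with robust and Bayesian games

### 6.1. Concepts without cycles

A *choice cycle* for player $i$ is a list of acts $p_1,\dots,p_m,p_{m+1}=p_1$ such that the first action is the unique solution of each $[p_k,p_{k+1}]_i$. The next proof uses Rockafellar's construction of a potential [17].

**Theorem 3.** *Let $T$ be a tuple of belief rules. Player $i$ has no choice cycle under $\mathrm{Eq}_T$ if and only if $T_i=T^c$ for some penalty $c$ as in Example 1.*

*Proof.* If $T_i=T^c$, then $I_c$ would decrease strictly around a cycle, which is impossible.

Conversely, suppose that there is no cycle. We claim that
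$$\sum_{k=1}^m\langle\mu_k,p_{k+1}-p_k\rangle\ge0\tag{5}$$
whenever $p_{m+1}=p_1$ and $\mu_k\in T_i(p_k)$. If the sum were negative, we could add constants to the $p_k$ so that every term equals the average term. Lemmas 1(c) and 3 would then give a cycle.

Let $I(p)$ be the infimum of the sum in (5) over all chains with $p_1=0$, $p_{m+1}=p$ and $\mu_k\in T_i(p_k)$. By (5), $I(0)=0$. Extending a chain by one step shows that
$$I(q)\le I(p)+\langle\mu,q-p\rangle\qquad\text{for }\mu\in T_i(p).$$
In particular, $I$ is finite. Put $c(\mu)=\sup_q[I(q)-\langle\mu,q\rangle]$. This function is nonnegative, convex and lower semicontinuous. We have $\langle\mu,p\rangle+c(\mu)\ge I(p)$, with equality when $\mu\in T_i(p)$. Hence $T_i\subseteq T^c$, and maximality gives equality. □

### 6.2. Concepts independent of the unit of payoff

The next hypothesis says nothing about transitivity, yet it eliminates all cycles.

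**Theorem 4.** *A solution concept satisfies Axioms 1–4 and $F(2P)=F(P)$ for all $P$ if and only if there are nonempty closed convex sets $C_1,\dots,C_N\subseteq\Delta$ such that $F(P)$ is always the set of equilibria for the payoff functions*
$$x\mapsto\min_{\mu\in C_i}\langle\mu,\pi_i(P;x)\rangle .$$

*Proof.* The "if" part follows from Example 1 and Theorem 1.

For the converse, write $F=\mathrm{Eq}_T$. Formula (2) gives $T_i(2p)=T_i(p)$. Let $\mu\in T_i(p)$ and $\mu'\in T_i(q)$. Then $\langle\mu-\mu',p-2^{-n}q\rangle\le0$ for every $n$, so $\langle\mu,p\rangle\le\langle\mu',p\rangle$. Let $C_i$ be the closed convex hull of the range of $T_i$. We have shown that
$$T_i(p)\subseteq\arg\min_{\mu\in C_i}\langle\mu,p\rangle .$$
Maximality gives equality, and Example 1 completes the proof. □

These solutions are the robust-optimization equilibria for an uncertainty set of averaged matrices, in which player $i$'s payoffs range over their expectations under $C_i$.

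### 6.3. Distribution-free concepts

We call $F$ *distribution-free* if $F(P)$ depends only on the set $P(\Omega)$. For $\Omega=[0,1]$, every nonempty bounded set of payoff matrices has this form. The distribution-free concepts are then exactly the concepts defined on bounded uncertainty sets, as in [1]. The proof below adapts Milnor's use of duplicated scenarios [13].

**Theorem 5.** *Let $N\ge2$ and let $\Omega$ be infinite. The robust-optimization equilibrium is the only distribution-free solution concept that satisfies Axioms 1–4.*

*Proof.* It satisfies the axioms by Example 1 and Theorem 1. Conversely, let $F=\mathrm{Eq}_T$ be distribution-free. By Lemma 3, we may give the passive players in a choice problem zero payoffs. Hence the truth of $p\succeq_iq$ depends only on the planar set $\{(p(\omega),q(\omega)):\omega\in\Omega\}$.

Fix an act $p$ with range $R$, a number $r\in R$, and an integer $n\ge1$. Choose a bijection
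$$(\varphi_1,\varphi_2,\varphi_3):\Omega\to\Omega\times\Omega\times\{1,\dots,n\}.$$
Put $p'=p\circ\varphi_1$. For $k=1,\dots,n$, let $q_k$ equal $p\circ\varphi_2$ where $\varphi_3=k$, and $r$ elsewhere. Both $(p',q_k)$ and $(q_k,p')$ have the planar set $R\times R$. So for $\varepsilon>0$, the relation $p'\succeq_iq_k+\varepsilon$ would imply $q_k\succeq_ip'+\varepsilon$, contradicting Lemma 4(b).

Take $\mu'\in T_i(p')$. By (2), $\langle\mu',p'\rangle\le\langle\mu',q_k\rangle$ for every $k$. Averaging over $k$ gives
$$\langle\mu',p'\rangle\le\tfrac1n\sup p+\left(1-\tfrac1n\right)r .$$

Define a belief $\mu$ by $\langle\mu,q\rangle=\langle\mu',q\circ\varphi_1\rangle$. The pairs $(p,q)$ and $(p',q\circ\varphi_1)$ have the same planar set, so (2) shows that $\mu\in T_i(p)$. Now let $n\to\infty$ and $r\to\inf p$. Since $T_i(p)$ is compact, it contains a belief with $\langle\mu,p\rangle=\inf p$.

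Thus $T_i$ meets the worst-case rule of Example 1 at every act. By Lemma 1(a), the two rules are equal. □

### 6.4. None of the axioms can be dropped

Each of the following concepts is distribution-free and satisfies the three axioms other than the one named.

* **Axiom 1:** each player maximizes $\sup p$. See Section 3.3.
* **Axiom 2:** each player maximizes $2\inf p-\sup p$. This functional is continuous, concave and additive in constants.
* **Axiom 3:** each player minimizes his worst-case regret, which is continuous and convex in his own strategy. In $[p,q]_i$, the first action is optimal exactly when $p\ge q$, and it is uniquely optimal when $\inf(p-q)>0$. This gives Axiom 4.
* **Axiom 4:** each player best responds to some belief in $\Delta$.

The second concept differs from the robust-optimization equilibrium on $[0,q]_i$ when $q$ has range $\{1,3\}$. The other three differ from it when $q$ has range $\{-1,2\}$.

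## 7. Games with private information

### 7.1. Extension of the model

Let $\Omega$ be finite, and suppose that player $i$ learns a type $\theta_i(\omega)$ before acting. This is the model of [1, Section 7] with the finite prior set $V=\{(P(\omega),\theta(\omega)):\omega\in\Omega\}$. A player's behavioral strategies form a polytope, and payoffs are affine in them. So the strategic form is a game in our sense, and any solution concept applies to it.

For Bayesian players with positive priors, solving the strategic form is the same as solving the game type by type [7]. We ask which other concepts behave in this way. Two conditions express the requirement.

**Separability.** Let $E\subseteq\Omega$. If $d$ vanishes outside $E$, and $p=p'$ on $E$, then $p\succeq_ip+d$ if and only if $p'\succeq_ip'+d$.

**Sensitivity.** For all $p\in B$, $\omega\in\Omega$ and $\varepsilon>0$, we have $p\not\succeq_ip+\varepsilon1_\omega$.

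The first says that a player who acts after learning $E$ disregards the payoffs outside $E$. The second says that a player who learns the scenario takes the larger payoff.

### 7.2. Classification with informed players

The next result is a counterpart of Strzalecki's theorem [20] in which no preference order is assumed.

**Theorem 6.** *Let $3\le|\Omega|<\infty$. A solution concept satisfies Axioms 1–4, separability and sensitivity if and only if it equals $\mathrm{Eq}_T$, where each $T_i(p)$ consists of the single belief*
$$\mu(\omega)=\frac{\nu_i(\omega)e^{-\gamma_ip(\omega)}}{\sum_{\omega'}\nu_i(\omega')e^{-\gamma_ip(\omega')}}\tag{6}$$
*for a fixed strictly positive prior $\nu_i$ and a fixed $\gamma_i\in[0,\infty)$.*

*Proof.* For $\gamma_i>0$, formula (6) is Example 1 with $c$ equal to $1/\gamma_i$ times the relative entropy with respect to $\nu_i$. For $\gamma_i=0$, it is the Bayesian rule. Separability and sensitivity follow from Lemma 3.

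For the converse, apply Theorem 2, fix $i$, and number the scenarios. By sensitivity and Lemma 3, all beliefs in the range of $T_i$ are strictly positive. For distinct scenarios $j,k$, consider the compact interval
$$\{\log(\mu_j/\mu_k):\mu\in T_i(p)\}.$$
With $d=1_j-e^{r}1_k$, its minimum is at most $r$ exactly when $p\succeq_ip+d$. Its maximum is at least $r$ exactly when $p\succeq_ip-d$. By separability and Lemma 1(c), the interval depends only on $t=p_j-p_k$. Denote it by $H_{jk}(t)$.

Let $t'>t$ and $\mu\in T_i(p)$, and put
$$d=\frac{t'-t}{\mu_j+\mu_k}\,(\mu_k1_j-\mu_j1_k).$$
Then $(p+d)_j-(p+d)_k=t'$ and $\langle\mu,d\rangle=0$. So every $\mu'\in T_i(p+d)$ has $\langle\mu',d\rangle\le0$, that is, $\mu'_j/\mu'_k\le\mu_j/\mu_k$. Hence
$$\max H_{jk}(t')\le\min H_{jk}(t).\tag{7}$$

By (7), all selections from $H_{jk}$ have the same right limit $h_{jk}(t)$ at $t$, and $h_{jk}$ is nonincreasing. For distinct $j,k,\ell$, take acts with $p_j-p_k\downarrow s$ and $p_k-p_\ell\downarrow t$. Logarithms of ratios add, so
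$$h_{jk}(s)+h_{k\ell}(t)=h_{j\ell}(s+t)\qquad\text{for all }s,t.$$
After subtracting their values at zero, these three functions coincide and are additive. A monotone additive function is linear, so they are affine with a common slope. Varying the triple shows that this slope, $-\gamma_i\le0$, is the same for all pairs.

Since $h_{jk}$ is continuous, (7) gives $H_{jk}(t)=\{h_{jk}(0)-\gamma_it\}$. Thus $T_i$ is single-valued, and (6) holds with $T_i(0)=\{\nu_i\}$. □

**Corollary 1.** *Fix a game with private information on a finite set $\Omega$, and fix strictly positive priors $\nu_i$. As $\min_i\gamma_i\to\infty$, every limit point of solutions of the strategic form under (6) is a robust-optimization equilibrium in the sense of [1, Section 7].*

*Proof.* Under a strictly positive belief, a behavioral strategy is optimal exactly when it is optimal for each type. By (6), the condition for type $t$ of player $i$ is the first-order condition for maximizing the concave function
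$$-\frac1{\gamma_i}\log\sum_{\omega:\,\theta_i(\omega)=t}\nu_i(\omega)e^{-\gamma_ip(\omega)}$$
of his payoff $p$. This function differs from $\min\{p(\omega):\theta_i(\omega)=t\}$ by at most $\gamma_i^{-1}\log(1/\min_\omega\nu_i(\omega))$. The best-response inequalities therefore pass to the limit. □

## 8. Conclusions

For two or more players, existence, *ex post* inclusion, restriction and responsiveness determine a solution concept up to one belief rule per player. The resulting class contains the Bayesian, robust and penalized models, as well as concepts that maximize no objective function. None of its members has a proper refinement that keeps existence and restriction.

Within this class, worst-case optimization follows from invariance alone. Invariance under doubling of payoffs gives a worst case over a set of priors. With infinitely many scenarios, dependence on the uncertainty set alone gives the model of Aghassi and Bertsimas. Our results on private information cover finite scenario sets only.
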